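\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Full Proportional Justified Representation by a Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Full Proportional Justified Representation (FPJR) is an axiom for approval-based committee elections. It asks that a coalition jointly approve $\ell$ winners whenever its share of the seats would suffice to give each of its members $\ell$ approved candidates. Kalayci, Liu, and Kempe proved that the Monroe rule and the Greedy Monroe rule satisfy FPJR when the committee size $k$ divides the number of voters $n$.

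We give a shorter, self-contained proof of this theorem. A coalition that violates FPJR is covered by the supporters of a few unelected candidates, and a union bound then shows that it is too small to have a claim. The same bound proves, with no case distinction, that priceable committees of size $k$ and the outputs of the Method of Equal Shares satisfy FPJR.
\end{abstract}

\section{Introduction}

In an approval-based committee election, $n$ voters name the candidates they find acceptable, and a rule fills $k$ seats. Proportionality suggests that every $n/k$ like-minded voters should control one seat. The axioms of justified representation, beginning with \citet{aziz}, make this precise. \emph{Proportional Justified Representation} (PJR) \citep{pjr} protects coalitions whose members all approve the same $\ell$ candidates. \emph{Full Proportional Justified Representation} (FPJR), introduced by \citet{klk}, extends the protection to coalitions whose members each approve $\ell$ candidates, not necessarily the same ones, from a small \emph{witness set}.

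The main theorem of \citet{klk} states that the Monroe rule and the Greedy Monroe rule satisfy FPJR when $k$ divides $n$. Their proof, the only one we know of, starts from a violating coalition. It removes some voters and some witness candidates, and verifies that what remains is again weakly cohesive, with a smaller parameter. A double-counting lemma then yields an unelected candidate with $n/k$ unsatisfied supporters. Such a candidate is excluded by the greedy choice for one rule, and by two successive exchange arguments for the other.

The same paper shows that priceable committees satisfy FPJR, by a separate argument. That argument counts budgets with multiplicity to reach a product inequality, invokes the earlier theorem that priceability implies PJR for one boundary case, and treats the price $n/k$ on its own.

Both proofs keep track of \emph{how many} unelected witness candidates each voter approves. Our observation is that one per voter is enough. After the witness set is trimmed, the supporters of its unelected members still cover the coalition. Each winner approved in the coalition accounts for at most $n/k$ satisfied voters, and each candidate in the cover for fewer than $n/k$ unsatisfied ones. Adding up these numbers finishes the proof.

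Our contributions are as follows.
\begin{enumerate}[label=(\roman*)]
\item We prove the theorem on the two Monroe rules at full strength, that is, for $k \mid n$ and arbitrary tie-breaking (Theorem~\ref{thm:monroe}). The proof uses no residual coalition and no double counting, and it makes one exchange in place of two.
\item The same count shows that priceable committees of size $k$ satisfy FPJR (Theorem~\ref{thm:price}), with no cases and no appeal to PJR. It also applies to the Method of Equal Shares, even when that rule leaves seats empty (Corollary~\ref{cor:es}).
\end{enumerate}
None of our proofs relies on an outside result.

\subsection*{Related Work}

\subsubsection*{The Monroe Rules}
We keep two ideas from \citet{klk}. The trimmed witness set in Lemma~\ref{lem:cover} appears in their proof for the Monroe rules, although they do not use it as a cover. The bound in Lemma~\ref{lem:few} is also theirs in substance. We shorten its proof for the Monroe rule; for the greedy rule the argument is unchanged, and goes back to the proof of PJR by \citet{pjr}.

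\subsubsection*{Priceability and the Sub-core}
Splitting a coalition's money into a spent and an unspent part is the method by which \citet{ps} derive PJR from priceability, and \citet{bp} the stronger axiom PJR+. \citet{msw} introduce the \emph{sub-core} and show that it contains all weakly priceable committees. Our budget count belongs to this line of work. Lemma~\ref{lem:cover} is what makes it apply to FPJR, and can be read as saying that the sub-core implies FPJR (Section~\ref{sec:subcore}).

\subsubsection*{Later Work on FPJR}
\citet{ce} prove Droop-quota versions of FPJR for modified Monroe rules when $k+1$ divides $n$, and for priceable committees of size $k$. Appendix~\ref{apx:droop} adapts our argument to that setting. They also point out that the priceability theorem does not cover Equal Shares, which may elect fewer than $k$ candidates, and give a separate proof for that rule. \citet{gy} use averaging to show that FPJR and PJR coincide when candidates can be elected repeatedly, and \citet{dp} study axiomatic properties of FPJR itself.

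\section{Preliminaries}

An election has a set $V$ of $n \geq 1$ voters, a finite set $C$ of candidates, and a committee size $k$ with $1 \leq k \leq |C|$. Voter $v$ approves the set $A_v \subseteq C$, and $N_c = \{v \in V \mid c \in A_v\}$ is the set of \emph{supporters} of $c$. We write $q = n/k$. Given a committee $W \subseteq C$, we call its members \emph{winners} and all other candidates \emph{losers}. A \emph{coalition} is a non-empty set $S \subseteq V$, and
\[
W_S = W \cap \bigcup_{v \in S} A_v
\]
is the set of winners with a supporter in $S$.

\subsection{Proportionality Axioms}

\begin{definition}[\citealp{pps,klk}]
Let $\ell \geq 1$ be an integer. A coalition $S$ is \emph{weakly $\ell$-cohesive with witness $T \subseteq C$} if $|S| \geq |T| \cdot q$ and $|A_v \cap T| \geq \ell$ for all $v \in S$. A committee $W$ satisfies \emph{FPJR} if $|W_S| \geq \ell$ for all such $\ell$, $S$, and $T$.
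\end{definition}

\begin{definition}[\citealp{ps}]
A committee $W$ is \emph{priceable} if there are a price $p > 0$ and non-negative payments from voters to winners with the following properties. Each voter has a budget of $1$ and pays only for winners she approves. Each winner receives exactly $p$. For each loser $c$, the total unspent budget $B_c$ of the voters in $N_c$ is at most $p$.
\end{definition}

\subsection{Voting Rules}

\subsubsection{The Monroe Rules}
Let $k$ divide $n$. An \emph{assignment} consists of $k$ winners and a partition of $V$ into \emph{districts} of $q$ voters each, one district for each winner. A voter is \emph{satisfied} if she approves the winner of her own district. We denote the set of unsatisfied voters by $U$.

The \emph{Monroe rule} \citep{monroe} picks an assignment with as many satisfied voters as possible. The \emph{Greedy Monroe rule} \citep{sfs} forms one district in each of $k$ rounds. It elects a not yet elected candidate with the most unassigned supporters, and gives this candidate a district of $q$ unassigned voters, using supporters as far as possible. Both rules may break ties in any way.

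\subsubsection{The Method of Equal Shares}
This rule \citep{ps} gives each voter a budget of $1$ and elects candidates one at a time, each paid for by its supporters at the price $q$. It stops when no loser's supporters have $q$ left between them. The order of the purchases and the division of the costs will not matter here.

\section{FPJR by a Union Bound}

All of our proofs start from the following consequence of a violation of FPJR.

\begin{lemma}\label{lem:cover}
If $W$ violates FPJR, then there are a coalition $S$ and a set $H$ of losers such that
\begin{equation}\label{eq:cover}
S \subseteq \bigcup_{c \in H} N_c
\qquad\text{and}\qquad
|S| \geq (|W_S| + |H|) \cdot q .
\end{equation}
\end{lemma}

\begin{proof}
Let $S$ be weakly $\ell$-cohesive with witness $T$, where $|W_S| < \ell \leq |T|$. Delete exactly $|W_S|$ candidates from $T$, including all of $T \cap W_S$. Fewer than $\ell$ candidates were deleted, so each voter in $S$ approves a remaining one. That candidate is not in $W_S$, and is therefore a loser. Let $H$ be the set of remaining losers. Then their supporters cover $S$, and $|W_S| + |H| \leq |T| \leq |S|/q$.
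\end{proof}

Since $S$ is non-empty, so is any set $H$ that satisfies~\eqref{eq:cover}.

\subsection{Both Monroe Rules Satisfy FPJR}

\begin{theorem}[\citealp{klk}]\label{thm:monroe}
If $k$ divides $n$, then every committee returned by the Monroe rule or the Greedy Monroe rule satisfies FPJR.
\end{theorem}

We need one fact about the two rules.

\begin{lemma}\label{lem:few}
If $k$ divides $n$, then under either rule, $|N_c \cap U| < q$ for every loser $c$.
\end{lemma}

\begin{proof}
Suppose that $X$ is a set of $q$ unsatisfied supporters of a loser $c$. Let $D$ be a district that meets $X$ (for the greedy rule, the earliest one), and let $w$ be its winner. Then $D$ has fewer than $q$ satisfied voters.
\begin{itemize}
\item \emph{Monroe.} Replace $w$ by $c$, and give $c$ the district $X$. Keep the satisfied voters outside $D$ in their districts, and fill the open places arbitrarily with the remaining voters. This gains at least $q$ satisfied voters and loses fewer than $q$, contradicting optimality.
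\item \emph{Greedy Monroe.} When $w$ was elected, it had fewer than $q$ unassigned supporters, or all of $D$ would be satisfied. But all of $X$ was unassigned, so $c$ had at least $q$. This contradicts the choice of $w$. \qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:monroe}]
Suppose not, and take $S$ and $H$ as in~\eqref{eq:cover}. Each satisfied voter in $S$ lies in the district of a member of $W_S$, and each unsatisfied one supports a member of $H$. By Lemma~\ref{lem:few},
\begin{equation}\label{eq:voters}
|S| \;\leq\; |W_S| \cdot q + \sum_{c \in H} |N_c \cap U| \;<\; (|W_S| + |H|) \cdot q ,
\end{equation}
which contradicts~\eqref{eq:cover}.
\end{proof}

\subsection{Priceable Committees Satisfy FPJR}

We now count money in place of voters. Here, $k$ need not divide $n$.

\begin{theorem}[\citealp{klk}]\label{thm:price}
Every priceable committee of size $k$ satisfies FPJR.
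\end{theorem}

\begin{proof}
The voters spend $kp$ of their total budget $n$. Hence $p \leq q$, and every loser $c$ has $(k+1) B_c \leq kp + B_c \leq n$, so that $B_c < q$. Suppose that FPJR fails, and take $S$ and $H$ as in~\eqref{eq:cover}. The money that $S$ spends goes to $W_S$, and the money it keeps is held by supporters of members of $H$. Thus
\begin{equation}\label{eq:money}
|S| \;\leq\; |W_S| \cdot p + \sum_{c \in H} B_c \;<\; (|W_S| + |H|) \cdot q ,
\end{equation}
which contradicts~\eqref{eq:cover}.
\end{proof}

Inequality~\eqref{eq:money} needs only $p \leq q$ and $B_c < q$. For Equal Shares, both hold by the definition of the rule, however many seats it fills.

\begin{corollary}[\citealp{klk,ce}]\label{cor:es}
Every output of the Method of Equal Shares satisfies FPJR with respect to the target size $k$.
\end{corollary}

\subsection{Relation to the Sub-core and PJR+}\label{sec:subcore}

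The proofs above exclude every pair $(S,H)$ that satisfies~\eqref{eq:cover}, and this property is a known one. A committee $W$ lies in the \emph{sub-core} \citep{msw} if there are no coalition $S$ and set $T \subseteq C$ with $|S| \geq |T| \cdot q$ and $A_v \cap W \subsetneq A_v \cap T$ for all $v \in S$. Such a set $T$ contains $W_S$, so $H = T \setminus W$ satisfies~\eqref{eq:cover}. Conversely, if~\eqref{eq:cover} holds, then $T = W_S \cup H$ is such a set. The axiom PJR+ \citep{bp} forbids exactly the case $|H| = 1$ of~\eqref{eq:cover}. We have therefore also proved the following.

\begin{corollary}
Every committee in the sub-core satisfies FPJR. If $k$ divides $n$, then the outputs of both Monroe rules lie in the sub-core and satisfy PJR+.
\end{corollary}

\section{Conclusion}

The two Monroe rules (for $k \mid n$), priceable committees of size $k$, and Equal Shares satisfy FPJR for a common reason. No winner uses up more than $n/k$ of the voters' weight, and no loser has $n/k$ unused weight behind it. Both conditions concern one candidate at a time, and Lemma~\ref{lem:cover} turns them into a guarantee for all weakly cohesive coalitions. The divisibility assumption in Theorem~\ref{thm:monroe} cannot be dropped, since without it the Monroe rules can fail even PJR \citep{pjr}.

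Lemma~\ref{lem:cover} trades winners for witness candidates one for one, which relies on all candidates having the same cost. It would be interesting to know what replaces this step in participatory budgeting, where costs differ.

\appendix

\section{The Droop Quota}\label{apx:droop}

Let $d = n/(k+1)$. \emph{Droop-FPJR} \citep{ce} is FPJR with the size condition $|S| > |T| \cdot d$. By the proof of Lemma~\ref{lem:cover}, a violation yields a coalition $S$ and a set $H$ of losers with
\begin{equation}\label{eq:droop}
S \subseteq \bigcup_{c \in H} N_c
\qquad\text{and}\qquad
|S| > (|W_S| + |H|) \cdot d .
\end{equation}
\emph{Droop-PJR+} forbids the case $|H| = 1$ of~\eqref{eq:droop}.

When $k+1$ divides $n$, the \emph{Droop versions} of the two Monroe rules form $k$ districts of $d$ voters each, and are otherwise unchanged. The $d$ voters left over count as unsatisfied. The statements on Droop-FPJR below are due to \citet{ce}, whose Table~1 lists Droop-PJR+ as unknown for the Droop Monroe rules.

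\begin{theorem}
Droop-FPJR and Droop-PJR+ hold for
\begin{enumerate}[label=(\roman*)]
\item the outputs of the Droop versions of both Monroe rules, if $k+1$ divides $n$;
\item all priceable committees of size $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $S$ and $H$ satisfy~\eqref{eq:droop}.

(i) If a loser $c$ had more than $d$ unsatisfied supporters, then one of them would lie in a district. We could thus choose a set $X$ of $d$ such supporters that meets a district, and the proof of Lemma~\ref{lem:few}, with $d$ in place of $q$, would give a contradiction. Hence $|N_c \cap U| \leq d$ for every loser $c$. Counting as in~\eqref{eq:voters} gives $|S| \leq (|W_S| + |H|) \cdot d$, contrary to~\eqref{eq:droop}.

(ii) The first inequality of~\eqref{eq:money} and $B_c \leq p$ give $|S| \leq (|W_S| + |H|) \cdot p$, so $p > d$. The $k - |W_S|$ winners outside $W_S$ are paid for entirely by $V \setminus S$, so $n - |S| \geq (k - |W_S|) \cdot d$. Adding $|S| > (|W_S| + 1) \cdot d$ gives $n > (k+1) \cdot d = n$, a contradiction.
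\end{proof}

\end{document}
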